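\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newcommand{\tr}{^{\mathrm T}}
\newcommand{\df}{\doteq}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\vn}{\mathbf{n}}

\begin{document}

\title{Supervisory Output Prediction for Bilinear Networks of Unknown Order by Blending Fixed Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A supervisory predictor works with a library of models, and it can only be as good as that library. We determine how large the library must be for the bilinear systems that describe heat flow in buildings. These are symmetric networks of unknown order and arbitrary time constants, coupled to valves, sources and a sensor through a fixed number of ports. For a horizon $T$ we construct $T^{O(\log\log\log T/\log\log T)}$ small networks such that the Kalman predictor of \emph{every} network is, to any prescribed inverse-polynomial accuracy, a linear combination of theirs. The weights do not depend on the data. A least-squares supervisor therefore attains regret $T^{o(1)}$, with $T^{o(1)}$ operations per sample, under arbitrary inputs and with no stability margin. The exponent has the right order: with a single valve, we prove a matching lower bound for the size of the library and for the regret of every linear forecaster. A supervisor that must settle on one fixed model needs a super-polynomial library.
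\end{abstract}

\section{Introduction}

A valve multiplies a temperature by a flow rate, so the thermal dynamics of a building are bilinear \cite{CN17}. A predictive controller needs forecasts of such a system from whatever data normal operation provides. The order of the system is large and unknown, and its time constants range from seconds to weeks. For this situation, Chasparis and Natschl\"ager \cite{CN16} proposed a supervisor that switches among prediction models and partitions of the input domain. They show that it concentrates on the best candidate when the average performances converge. The candidates are supplied by the user, so nothing relates the best of them to the optimal predictor of the plant. Two questions remain: a) \emph{Is there one small library that serves every building under every input?} and b) \emph{Is switching the right way to use it?}

This paper answers both for symmetric networks with a fixed number of ports. Let $T$ be the number of samples and put
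\[
\ell\df\log T,\qquad \chi\df\frac{\ell\,\log\log\ell}{\log\ell},
\]
so that $e^{C\chi}=T^{o(1)}$ for every constant $C$. \emph{We show that $e^{\Theta(\chi)}$ fixed models are necessary and sufficient when their predictions are combined linearly.} The resulting supervisor has regret $e^{O(\chi)}$ against the best Kalman predictor in hindsight. No bound on the order or on the time constants is assumed, and no excitation is required. Selecting one fixed model, by contrast, requires a library of size $T^{\Omega(\ell/\log\ell)}$.

Guarantees free of the order and of the stability margin are known for \emph{time-invariant} systems. Spectral filtering \cite{HSZ17} provides them for symmetric dynamics. Rashidinejad, Jiao and Russell \cite{RJR20} obtain polylogarithmic regret against a stationary Kalman filter with real poles, by bounding a Kolmogorov width. Dogariu, Brahmbhatt and Hazan \cite{DBH25} treat autonomous nonlinear systems, in terms of the condition number of a linear observer. These results do not cover a state matrix that is modulated by an arbitrary input. For partially observed bilinear systems, the finite-sample theory \cite{SJFD25,Tut26} regresses on products of the last $\tau$ inputs. The number of regressors is exponential in $\tau$, and $\tau$ must grow with the inverse of the stability margin. That theory allows general matrices, but it becomes vacuous in the presence of slow modes. To our knowledge, the present regret bound is the first sub-polynomial one for noncommuting bilinear dynamics that holds uniformly over orders, margins and inputs.

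Several ingredients are borrowed. Finite model libraries are classical in supervisory control \cite{Morse96,And00}, and blending was advocated for linearly parameterized plants in \cite{HN12}. Approximation of relaxation systems \cite{Wil72} on a geometric grid of rates is standard (cf.~\cite{BH05}). Deriving widths from holomorphy comes from parametric partial differential equations \cite{CD15,CD16}, and our treatment of fast modes adapts Meyers' argument \cite{Mey63}. The supervisor is the forecaster of Vovk, Azoury and Warmuth \cite{Vovk01,AW01}. The contribution lies in a two-level construction that brings the library below every power of $T$, and in the matching lower bound.

Section~\ref{sec:F} sets up the problem, and Section~\ref{sec:S} describes the library and the supervisor. Section~\ref{sec:A} states the results, which are proved in Section~\ref{sec:T}. Section~\ref{sec:C} concludes.

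\emph{Notation:}
\begin{itemize}
\item $|\cdot|$ is the Euclidean norm. $\|\cdot\|$ is the norm of $L^2[0,T]$, the Euclidean norm of $\R^T$, or an operator norm. Transposition never conjugates.
\item $[\lambda]$ is the unit point mass at $\lambda$. For a finitely supported matrix-valued measure $\mu$, $|\mu|\df\sum_\lambda\|\mu(\{\lambda\})\|$.
\item $T$ is always sufficiently large. This threshold and the constants in $O(\cdot)$ depend only on the fixed parameters $m,\kappa,\gamma,\eta$ introduced below.
\end{itemize}

\section{Framework \& Objective}\label{sec:F}

\subsection{Framework}

Fix an integer $m\ge1$ and a real $\kappa\ge1$, and take the sampling period as the unit of time. We study the system
\begin{equation}\label{eq:sys}
\begin{aligned}
\dot x&=-Ax+E\big(d-M(t)z+Q(t)^{1/2}\dot W\big),\qquad z=E\tr x,\qquad x(0)=0,\\
y_j&=\int_{j-1}^{j}z_1(t)\,dt+\varepsilon_j,\qquad j=1,\dots,T.
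\end{aligned}
\end{equation}
The vector $z\in\R^m$ holds the port variables, and only its first entry is measured. The disturbance $\dot W$ is standard white noise, and the $\varepsilon_j$ are independent standard Gaussians. The noise model serves only to define the predictors with which we compete.

\begin{definition}[Network]
A \emph{network} is a pair $\Sigma=(A,E)$, of any finite order, in which $E$ has $m$ columns, $A=A\tr\succ0$ and $E\tr A^{-1}E\preceq I$.
\end{definition}

\begin{definition}[Record]
A \emph{record} consists of real signals $M,Q,d,y$ such that
\begin{itemize}
\item $M(t)\in\R^{m\times m}$ is constant on each sampling interval, with $M+M\tr\succeq0$ and $\|M(t)\|\le\kappa$;
\item $Q$ is measurable with $0\preceq Q(t)\preceq\kappa I$;
\item $d\in L^2([0,T];\R^m)$ and $y\in\R^T$ are arbitrary.
\end{itemize}
\end{definition}

The network is unknown, while the record is revealed as time proceeds. Let $H:L^2\to\R^T$ map $d$ to the noiseless samples of (\ref{eq:sys}), and put $C\df HQH\tr$. The conditional mean of $y_j$ given the samples in a set $\cO\not\ni j$ is
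\begin{equation}\label{eq:F}
F_{j,\cO}(\Sigma)\df(Hd)_j+C_{j\cO}\,(I+C_{\cO\cO})^{-1}(y-Hd)_{\cO}.
\end{equation}
We regard (\ref{eq:F}) as a function of an arbitrary record. For $\cO=\{1,\dots,j-1\}$ it is the time-varying Kalman predictor, denoted $F_j(\Sigma)$. Other sets $\cO$ give multi-step predictors. For $Q=0$ it is the output-error predictor $(Hd)_j$.

\subsection{Questions}

A supervisor issues $\hat y_j$ from $y_1,\dots,y_{j-1}$ and the inputs on $[0,j]$. Its regret is
\[
\mathrm{Reg}_T\df\sum_{j=1}^T(y_j-\hat y_j)^2-\inf_{\Sigma}\sum_{j=1}^T\big(y_j-F_j(\Sigma)\big)^2,
\]
where the infimum runs over the networks of all orders.

\begin{question}\label{q:1}
How many fixed models are needed to reproduce the predictor of every network on every record?
\end{question}

\begin{question}\label{q:2}
Can regret and computation per sample both be kept below every power of $T$?
\end{question}

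\subsection{Motivation: heat flow in buildings}

Consider nodes with a diagonal capacity matrix $\mathsf C$ and a symmetric conductance matrix $\mathsf L\succ0$. Let the columns of $E_0$ describe where valves, heat sources and the sensor are attached. Scaling the temperatures by $\mathsf C^{1/2}$ gives
\[
A=\mathsf C^{-1/2}\mathsf L\mathsf C^{-1/2},\qquad E=\mathsf C^{-1/2}E_0,\qquad E\tr A^{-1}E=E_0\tr\mathsf L^{-1}E_0 .
\]
Thus the normalization bounds only the static thermal resistance seen from the ports. Any other known bound reduces to it by a change of units, which changes $\kappa$.

A radiator or a ventilation duct with flow $u_i\ge0$ delivers $u_i(\vartheta_i-z_i)$, where $\vartheta_i$ is the supply temperature. It contributes $u_i$ to the diagonal of $M$ and $u_i\vartheta_i$ to $d$. A flow circulating among ports contributes a nonsymmetric term with positive semidefinite symmetric part. With $M=\sum_iu_iM_i$, we obtain the bilinear model of \cite{CN16} with coupling matrices $-EM_iE\tr$, which in general commute neither with $A$ nor with each other. Unknown valve gains and disturbance intensities are absorbed in $E$ by giving them their own ports. Refining the walls into more layers raises the order but leaves $m$ unchanged.

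\subsection{Objective}

We seek matching bounds for Question~\ref{q:1} and an explicit supervisor for Question~\ref{q:2}. Apart from the horizon and the desired accuracy, the design may use only $m$ and $\kappa$.

\section{Blending Supervisory Online Prediction}\label{sec:S}

\subsection{Networks as measures}

Let $\cK_\lambda$ denote convolution with $\lambda e^{-\lambda t}$ on $[0,T]$. For a finitely supported measure $\mu$ on $(0,\infty)$, with symmetric $m\times m$ weights, put
\[
Z_\mu\df\sum_\lambda\mu(\{\lambda\})\,\cK_\lambda,\qquad\text{so that}\qquad \|Z_\mu\|\le|\mu|.
\]
Diagonalizing $A$ shows that the map from $v$ to $z$ defined by $\dot x=-Ax+Ev$ equals $Z_\mu$, where $\mu$ has positive semidefinite weights and total mass $E\tr A^{-1}E\preceq I$. In particular, $|\mu|\le m$. Conversely, every such $\mu$ comes from a network with at most $m$ states per atom. Since (\ref{eq:F}) depends on $\Sigma$ only through $Z_\mu$, we identify networks with these measures.

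\subsection{Model library}

Fix an accuracy exponent $\gamma\ge2$, and let $c_0=c_0(m,\kappa)>0$ be the constant of Proposition~\ref{pr:fast}. Set
\begin{gather*}
k\df\lfloor\tfrac12\log_2\ell\rfloor,\qquad \delta\df2^{-k},\qquad D\df\Big\lceil\frac{4(\gamma+1)\ell}{k\log2}\Big\rceil,\qquad R\df kD,\\
\Lambda\df T^{1+(\gamma+2)/c_0},\qquad h\df e^{-\ell^2}.
\end{gather*}

\emph{Bands.} Let $a_i\df(2/3)^i\Lambda$, and let $J$ be the first index with $a_J\le T^{-\gamma-2}$. Both $J$ and $R$ are of order $\ell$. The bands $I_i\df(a_i,\frac32a_i]$, $1\le i\le J$, partition $(a_J,\Lambda]$. Band $I_i$ contains the \emph{nodes}
\[
\nu_{i,r}\df a_i\Big(1+\frac{r+1}{2R}\Big),\qquad 0\le r<R.
\]

\emph{Directions.} Define the scaled divided differences
\[
\psi_{i,r}\df a_i^r\sum_{s=0}^r\frac{[\nu_{i,s}]}{\prod_{s'\le r,\,s'\ne s}(\nu_{i,s}-\nu_{i,s'})},\qquad\text{for which}\qquad|\psi_{i,r}|\le(2R)^R .
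\]
Let $S_e$ run over the standard zero--one basis of the symmetric $m\times m$ matrices. For $v=(i,r,e)$, put $\Psi_v\df\psi_{i,r}S_e$ and give this direction the \emph{grade} $w_v\df\lfloor r/k\rfloor+1$. Each grade $1,\dots,D$ has $p_0\df Jk\,m(m+1)/2$ directions, and there are $p\df p_0D=O(\ell^2)$ in all. Let
\[
\Gamma\df\Big\{\vn\in\{0,1,2,\dots\}^p:\ \sum_vw_vn_v\le D\Big\}.
\]

\emph{Centers.} Let $\cC$ consist of all measures
\begin{equation}\label{eq:center}
\mu^\circ=(1-3\delta)\mu'+\frac{\delta}{JR}\sum_{i,r}[\nu_{i,r}]\,I ,
\end{equation}
where $\mu'$ satisfies three conditions. It has at most $2m/\delta$ atoms, all on the grid $\{\Lambda e^{-\delta s}:s=0,1,\dots\}\cap(a_J,\Lambda]$. Its weights are positive semidefinite, with entries in $\frac{\delta^2}{4m^2}\mathbb Z$. Its total mass is at most $(1+\delta)I$.

The \emph{library} $\Sigma_1,\dots,\Sigma_N$ is the list
\begin{equation}\label{eq:lib}
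\mu^\circ+h\sum_vn_v\Psi_v,\qquad \mu^\circ\in\cC,\quad\vn\in\Gamma .
\end{equation}
Each member is a network of order $O(\ell^2)$. Indeed, $\mu^\circ$ has total mass at most $(1-\delta)I$. The perturbation is supported on the nodes, and its variation is at most $hD(2R)^R\le\delta/(JR)$.

\subsection{Supervisor}

The supervisor runs the Kalman predictors of the library and regresses the output on them, as shown in Table~\ref{tb:alg}.

\begin{table}[t]
\fbox{\begin{minipage}{0.95\textwidth}\small
\textbf{Algorithm 1.} \emph{Model Blending}\\[3pt]
Start from $V_0=e^{-2\ell^3}I\in\R^{N\times N}$ and $g_0=0\in\R^N$. For $j=1,\dots,T$:
\begin{enumerate}
\item (\emph{\textbf{filtering}}) Compute $\varphi_j=(F_j(\Sigma_1),\dots,F_j(\Sigma_N))$.
\item (\emph{\textbf{update}}) Set $V_j=V_{j-1}+\varphi_j\varphi_j\tr$.
\item (\emph{\textbf{prediction}}) Issue $\hat y_j=\varphi_j\tr V_j^{-1}g_{j-1}$.
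\item (\emph{\textbf{collection}}) Read $y_j$ and set $g_j=g_{j-1}+y_j\varphi_j$.
\end{enumerate}
\end{minipage}}
\caption{The blending supervisor.}\label{tb:alg}
\end{table}

\subsection{Discussion}

\textbf{\textit{Complexity:}} Suppose that $d$ and $Q$ are also held constant over each sampling interval. One sample then costs $N$ Kalman steps of order $O(\ell^2)$, each including its discretization, and $O(N^2)$ real operations to update $V_j^{-1}$. No history is stored and no model is retrained.

\textbf{\textit{Why two levels:}} A network has about $\ell^2$ relevant coordinates, so a grid on them is super-polynomial. A polynomial expansion of degree $\Theta(\ell)$ in all of them is too large as well. However, the total mass of $\mu$ is bounded, so very few centers reach accuracy $\delta\approx\ell^{-1/2}$. Around a center, degree $O(\ell/\log\ell)$ suffices. The grades then prevent the fine coordinates from appearing with high powers.

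\section{Performance Analysis}\label{sec:A}

\subsection{Assumptions}

The regret bound needs one condition on the data.

\begin{assumption}[Bounded data]\label{as:b}
$|y_j|\le1$ for all $j$, and $\|d\|\le T^{(\gamma-1)/2}$.
\end{assumption}

If $|d(t)|\le1$, the second condition holds with $\gamma=2$. Another known output bound $Y$ is handled by scaling $(d,y)$, which multiplies the regret by $Y^2$. The inputs may be generated in closed loop, and the outputs need not come from a network.

\subsection{Guarantees}

\begin{theorem}[Universal library]\label{th:lib}
The library (\ref{eq:lib}) has $N\le e^{17(\gamma+1)\chi}$ members. For every network $\Sigma$ there is $c\in\R^N$, with $\sum_i|c_i|\le e^{\ell^3}$, such that
\[
\Big|F_{j,\cO}(\Sigma)-\sum_{i=1}^Nc_iF_{j,\cO}(\Sigma_i)\Big|\le T^{-\gamma}\big(\|d\|+\|y\|\big)
\]
simultaneously for all records, all $j$ and all $\cO\not\ni j$.
\end{theorem}

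\begin{theorem}[Regret]\label{th:reg}
On every record that satisfies Assumption~\ref{as:b}, Algorithm~1 has $\mathrm{Reg}_T\le e^{18(\gamma+1)\chi}=T^{o(1)}$.
\end{theorem}

The lower bounds use one port, $Q=0$, and signals $M=u$ and $d$ that take values in $\{0,1\}$ and are constant on sampling intervals. They extend to any $m$ by leaving the other ports unconnected. Write $f^\Sigma\df Hd\in\R^T$ for the noiseless output.

\begin{theorem}[Lower bounds]\label{th:low}
In each statement, the network $\Sigma$ can be chosen with $\max_j|f^\Sigma_j|\le1/2$.
\begin{enumerate}
\item[(a)] For every $\eta\in(0,1)$ there are inputs with the following property. For every subspace $\mathcal V\subset\R^T$ of dimension at most $e^{\eta\chi/60}$, some $\Sigma$ has $\mathrm{dist}(f^\Sigma,\mathcal V)^2\ge T^{1-\eta}$.
\item[(b)] Take the inputs of (a) with $\eta=1/2$, and let $y=f^\Sigma+\varepsilon$ with independent uniform $\varepsilon_j\in\{\pm1/2\}$. Let $\hat y=Ly$, where $L$ is any strictly lower triangular matrix, possibly depending on the inputs. Then $\mathbb E\,\mathrm{Reg}_T\ge e^{\chi/120}/16$ for some $\Sigma$.
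\item[(c)] There are inputs with the following property. For every set of fewer than $T^{\ell/(600\log\ell)}$ vectors in $\R^T$, some $f^\Sigma$ is at squared distance at least $T^{1/2}$ from all of them.
\end{enumerate}
\end{theorem}

The three theorems are proved in Section~\ref{sec:T}.

\subsection{Discussion}

Theorem~\ref{th:lib} and Theorem~\ref{th:low}(a) answer Question~\ref{q:1}, and they show a steep transition. With $e^{c\chi}$ models and $c$ small, the total squared error can be nearly linear in $T$. With $e^{C\chi}$ models and $C$ large, it is polynomially small. Without valves and with $Q=0$, polylogarithmically many filters suffice \cite{HSZ17}. Part (a) shows that no such filter bank exists once a single valve is added. It also applies to switched regression models with input-driven regressors, whose dimension is the number of cells times the number of regressors.

Theorem~\ref{th:reg} answers Question~\ref{q:2}. When $Q=0$, Algorithm~1 has the form $\hat y=Ly$, as do kernel ridge regression and online gradient descent on input-driven features. By part (b), the optimal regret of such linear forecasters is $e^{\Theta(\chi)}$. Part (c) separates blending from the selection of a fixed model.

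\textbf{\textit{Nonlinear forecasters:}} Part (b) is not an information-theoretic bound. By Propositions~\ref{pr:hol}--\ref{pr:fine} and Step~1 of Section~\ref{sec:pf1}, $O(\ell^2)$ bounded coordinates determine the predictor of a network to accuracy $O(T^{-\gamma})$, relative to $\|d\|+\|y\|$. Quantizing them yields $e^{O(\ell^3)}$ representative networks. Exponential weighting of their clipped predictions \cite[Chapter~3]{CBL06} has regret $O(\ell^3)$, at super-polynomial cost.

\textbf{\textit{Size of the weights:}} The large weights come from finite differences and enter the regret only through their logarithm. They can be removed by a non-explicit choice of library, using a barycentric spanner \cite{AK04}. Choose networks whose vectors $c$ form a basis of the span of all such vectors, with determinant at least half the supremum. By Cramer's rule, their predictors reproduce every $F_{j,\cO}(\Sigma)$ with weights in $[-2,2]$, and the error grows by a factor of at most $2N+1$.

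\section{Technical Derivation}\label{sec:T}

Write $G(Z)\df Z(I+MZ)^{-1}$ for the closed-loop operator. Then $H=\mathsf SG(Z)$, where the sampling operator $\mathsf S$ has norm one. When the inverses exist,
\begin{equation}\label{eq:res}
G(Z')-G(Z)=(I+ZM)^{-1}(Z'-Z)(I+MZ')^{-1}.
\end{equation}

\subsection{Passivity and holomorphy}

\begin{proposition}[Passivity]\label{pr:pas}
If $Z$ belongs to a network, then $\|2Z-I\|\le1$ and $\|G(Z)\|\le1$. The operators $(I+MZ)^{-1}$ and $(I+ZM)^{-1}$ have norm at most $1+\kappa$.
\end{proposition}
\begin{proof}
Let $z=Zv$. Since $\|A^{-1/2}E\|\le1$,
\[
\langle z,v\rangle=\tfrac12|x(T)|^2+\int_0^Tx\tr Ax\,dt\ge\|z\|^2 .
\]
This is equivalent to $\|2z-v\|\le\|v\|$. The inverses exist because $Z$ is a Volterra operator with bounded kernel. Taking $v=d-Mz$ gives $\|z\|^2\le\langle z,d\rangle$, so $\|G\|\le1$. Finally, the two inverses equal $I-MG$ and $I-GM$.\qed
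\end{proof}

Fix a record, $j$ and $\cO$. Formula (\ref{eq:F}) makes sense for complex operators, and we write it as $\Phi(H)$ or as $F(Z)=\Phi(\mathsf SG(Z))$. Put
\[
B\df4(1+\kappa)(\|d\|+\|y\|),\qquad r_1\df\frac1{6(1+\kappa)},\qquad r_0\df\frac1{12(1+\kappa)^3}.
\]

\begin{proposition}[Uniform holomorphy]\label{pr:hol}
Let $Z_0$ and $H_0$ belong to a network. Then $\Phi$ is holomorphic and bounded by $B$ on $\|H-H_0\|\le r_1$, and the same holds for $F$ on $\|Z-Z_0\|\le r_0$. On these balls,
\begin{equation}\label{eq:lip}
|\Phi(H)-\Phi(H_0)|\le\frac{2B}{r_1}\|H-H_0\|,\qquad |F(Z)-F(Z_0)|\le\frac{2B}{r_0}\|Z-Z_0\|.
\end{equation}
\end{proposition}
\begin{proof}
We have $\|H_0\|\le1$, so $C_0=H_0QH_0\tr$ satisfies $0\preceq C_0\preceq\kappa I$. On the first ball, $\|C-C_0\|\le3\kappa r_1\le1/2$. Hence $\|(I+C_{\cO\cO})^{-1}\|\le2$, and
\[
|\Phi(H)|\le2\|d\|+(2\kappa+1)(\|y\|+2\|d\|)\le B.
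\]
On the second ball, a Neumann series gives $\|(I+MZ)^{-1}\|\le2(1+\kappa)$. By (\ref{eq:res}), $\|G(Z)-G(Z_0)\|\le2(1+\kappa)^2r_0=r_1$. Both functions are composed of products and inverses, so they are holomorphic. Schwarz's lemma on complex lines gives (\ref{eq:lip}).\qed
\end{proof}

\subsection{Fast modes}

Modes of arbitrarily high rate cannot be truncated in the operator norm of $Z$. They can be truncated after closing the loop and sampling.

\begin{proposition}[Fast modes]\label{pr:fast}
There is $c_0=c_0(m,\kappa)>0$ with the following property. Let $\tilde\mu$ be obtained from a network $\mu$ by moving all atoms above $\Lambda$ to $\Lambda$. Then $\|H-\tilde H\|=O\big(\sqrt T\,(T/\Lambda)^{c_0}\big)$, uniformly in $\mu$ and $M$.
\end{proposition}
\begin{proof}
Write $Z=Z_\mu$ and $\tilde Z=Z_{\tilde\mu}$. By (\ref{eq:res}),
\[
H-\tilde H=\mathsf S(I+\tilde ZM)^{-1}(Z-\tilde Z)(I+MZ)^{-1}.
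\]
Transpose one row and reverse time. The kernels are symmetric matrices, so this turns $Z\tr,\tilde Z\tr$ into $Z,\tilde Z$. It turns $M\tr$ into another admissible signal, which we again call $M$. Each row therefore has norm at most $(1+\kappa)\|(Z-\tilde Z)v\|$, where
\[
v+Mz=f,\qquad z=\tilde Zv,
\]
and $f$ is the first unit vector times the indicator of a sampling interval.

We first improve the integrability of $z$. Put $\varrho\df\kappa/\sqrt{\kappa^2+4}<1$. Pointwise in time, $|(2+M)z|^2\ge4|z|^2+|Mz|^2$, so $|Mz|\le\varrho|(2+M)z|$. Choose $c_0\in(0,1/2)$ with $(2m+1)^{2c_0}\varrho\le(1+\varrho)/2$, and let $1/q=1/2-c_0$. The operator $2\tilde Z-I$ has norm at most $1$ on $L^2$ and at most $2m+1$ on $L^\infty$. By the Riesz--Thorin theorem, its norm on $L^q$ is at most $(2m+1)^{2c_0}$. The identity
\[
(2+M)z=2\tilde Zf-(2\tilde Z-I)Mz
\]
now gives $\|(2+M)z\|_{L^q}\le4m/(1-\varrho)$. Thus $\|z\|_{L^q}=O(1)$.

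Let a subscript $\tau$ denote delay by $\tau$, with extension by zero. Delay commutes with $\tilde Z$, so
\[
(I+M\tilde Z)(v-v_\tau)=f-f_\tau+(M_\tau-M)z_\tau .
\]
For $\tau\le1$, we have $\|f-f_\tau\|\le\sqrt{2\tau}$, and $M_\tau\ne M$ only on a set of measure at most $T\tau$. H\"older's inequality and Proposition~\ref{pr:pas} give $\|v-v_\tau\|=O((T\tau)^{c_0})$. This also holds for $\tau>1$, since $\|v\|\le1+\kappa$. As $\cK_\lambda v=\int_0^\infty\lambda e^{-\lambda\tau}v_\tau\,d\tau$, it follows that $\|\cK_\lambda v-v\|=O((T/\lambda)^{c_0})$. Hence
\[
\|(Z-\tilde Z)v\|\le m\sup_{\lambda>\Lambda}\|(\cK_\lambda-\cK_\Lambda)v\|=O\big((T/\Lambda)^{c_0}\big).
\]
Summing the squares over the $T$ rows finishes the proof.\qed
\end{proof}

\subsection{Fine and coarse approximation}

The transfer function of $\cK_\lambda$ is $k_\lambda(s)=\lambda/(s+\lambda)$. By Plancherel's theorem, $\|Z_\mu\|$ is at most the supremum of $\|\sum_\lambda\mu(\{\lambda\})k_\lambda(s)\|$ over imaginary $s$.

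\begin{proposition}[Fine approximation]\label{pr:fine}
Put $\omega_{i,r}(\lambda)\df\prod_{s<r}\big((\lambda-\nu_{i,s})/a_i\big)$. For $\lambda\in I_i$,
\[
|\omega_{i,r}(\lambda)|\le2^{-r},\qquad\|Z_{\psi_{i,r}}\|\le1,\qquad\Big\|\cK_\lambda-\sum_{r<R}\omega_{i,r}(\lambda)Z_{\psi_{i,r}}\Big\|\le2^{-R}.
\]
\end{proposition}
\begin{proof}
The first bound holds because $I_i$ has length $a_i/2$. For $r\ge1$, the divided difference of $\lambda\mapsto k_\lambda(s)$ at points $\lambda_0,\dots,\lambda_r\in I_i$ is
\[
\frac{(-1)^{r+1}s}{(s+\lambda_0)\cdots(s+\lambda_r)}.
\]
For imaginary $s$ its modulus is at most $a_i^{-r}$. Together with $|k_\lambda(s)|\le1$, this gives the second bound. The third is the remainder in Newton's interpolation formula.\qed
\end{proof}

\begin{proposition}[Coarse approximation]\label{pr:coarse}
For every network $\mu$ supported in $(a_J,\Lambda]$, some $\mu^\circ\in\cC$ satisfies $\|Z_\mu-Z_{\mu^\circ}\|\le12m\delta$.
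\end{proposition}
\begin{proof}
For imaginary $s$ we have $|\partial_\lambda k_\lambda(s)|=|s|/(\lambda^2+|s|^2)$. This is at most $1/(2\lambda)$, and its integral over $\lambda>0$ is at most $\pi/2$. We modify $\mu$ in four steps.

First, round each rate up to the grid. This costs at most $m\delta/2$.

Second, scan the atoms in increasing order, closing a group as soon as its total trace reaches $\delta$ or the atoms run out. There are at most $2m/\delta$ groups. Move the mass of each group to its last atom. The mass that moves has trace less than $\delta$ in each group, and the groups occupy disjoint intervals. This costs at most $\pi\delta/2$.

Third, with $\upsilon=\delta^2/(4m^2)$, round the entries of each weight to $\upsilon\mathbb Z$ and add $m\upsilon I$. Each weight increases by a matrix between $0$ and $2m\upsilon I$. The cost is at most $\delta$, and the result is an admissible $\mu'$.

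Last, passing to (\ref{eq:center}) costs at most $6m\delta+\delta$.\qed
\end{proof}

\subsection{Proof of Theorem~\ref{th:lib}}\label{sec:pf1}

\emph{Step 1: truncation.} Move the atoms of $\Sigma$ above $\Lambda$ to $\Lambda$, and delete those in $(0,a_J]$. Call the resulting network $\mu$. The first operation changes $H$ by $O(T^{-\gamma-1})$, by Proposition~\ref{pr:fast}. The second changes $Z$ by at most $mT^{-\gamma-1}$, because $\|\cK_\lambda\|\le\lambda T$. By (\ref{eq:lip}),
\[
F_{j,\cO}(\Sigma)=F(Z_\mu)+O(BT^{-\gamma-1}).
\]

\emph{Step 2: graded coordinates.} Take $\mu^\circ$ from Proposition~\ref{pr:coarse}. For $v=(i,r,e)$, let $\theta_v$ be entry $e$ of the symmetric matrix $\int_{I_i}\omega_{i,r}\,d(\mu-\mu^\circ)$. Since $|\mu-\mu^\circ|\le2m$, we have $|\theta_v|\le2m$. Put
\[
\Delta_q\df\sum_{v:\,w_v=q}\theta_vZ_{\Psi_v},\qquad q=1,\dots,D.
\]
By Proposition~\ref{pr:fine},
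\begin{equation}\label{eq:dec}
Z_\mu-Z_{\mu^\circ}=\sum_q\Delta_q+\mathcal E,\qquad\|\mathcal E\|\le2m2^{-R},
\end{equation}
and the terms with a given $r$ have a sum of norm at most $2m2^{-r}$. Thus $\|\Delta_q\|\le4m\delta^{q-1}$, and $\|\mathcal E\|+\sum_{q\ge2}\|\Delta_q\|\le4m\delta$. Proposition~\ref{pr:coarse} and (\ref{eq:dec}) then give $\|\Delta_1\|\le16m\delta$. Altogether,
\[
\|\Delta_q\|\le16m\,\delta^{q/2}\qquad\text{for all }q\ge1 .
\]

\emph{Step 3: expansion.} Let $\rho\df\delta^{-1/4}$. For large $T$, we have $\rho\ge2$ and $\sum_q\rho^q\|\Delta_q\|\le r_0/2$. By Proposition~\ref{pr:hol},
\[
\phi(\zeta)\df F\Big(Z_{\mu^\circ}+\sum_q\zeta^q\Delta_q\Big)
\]
is holomorphic and bounded by $B$ on $|\zeta|\le\rho$. Its Taylor polynomial of degree $D$ therefore approximates $\phi(1)$ to within $B\rho^{-D}\le BT^{-\gamma-1}$. By (\ref{eq:lip}) and (\ref{eq:dec}), $\phi(1)=F(Z_\mu)+O(BT^{-\gamma-1})$.

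Define also $f(\xi)\df F(Z_{\mu^\circ}+\sum_v\xi_vZ_{\Psi_v})$. It is holomorphic and bounded by $B$ for $\sum_v|\xi_v|\le r_0$. Near $\zeta=0$, we have $\phi(\zeta)=f\big((\zeta^{w_v}\theta_v)_v\big)$. Comparing Taylor coefficients yields
\begin{equation}\label{eq:tay}
F_{j,\cO}(\Sigma)=\sum_{\vn\in\Gamma}\theta^{\vn}\,\frac{\partial^{\vn}f(0)}{\vn!}+O(BT^{-\gamma-1}).
\end{equation}

\emph{Step 4: counting.} Put $x\df D/p_0$, which is of order $k^{-2}$ and so is at most $1/2$. Then
\[
|\Gamma|\le x^{-D}\prod_{q=1}^D(1-x^q)^{-p_0}\le x^{-D}e^{4xp_0}=(p_0/D)^De^{4D}.
\]
Here $D=(8+o(1))(\gamma+1)\ell/\log\ell$ and $\log(p_0/D)=(2+o(1))\log\log\ell$. Hence $\log|\Gamma|\le(16+o(1))(\gamma+1)\chi$.

Each atom of $\mu'$ has $O(\ell/\delta)$ possible positions and $\delta^{-O(1)}$ possible weights. So $\log|\cC|=O(\delta^{-1}\log\ell)=O(\sqrt\ell\log\ell)=o(\chi)$. This proves the bound on $N=|\cC||\Gamma|$.

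\emph{Step 5: from derivatives to models.} Write $|\vn|=\sum_vn_v\le D$. Replace $\partial^{\vn}f(0)$ in (\ref{eq:tay}) by the forward difference
\[
h^{-|\vn|}\sum_{\vn'\le\vn}(-1)^{|\vn-\vn'|}\binom{\vn}{\vn'}f(h\vn').
\]
Since $\Gamma$ is downward closed, each $f(h\vn')$ is the prediction of a library member. The difference is an average of $\partial^{\vn}f(\xi)$ over points with $\sum_v|\xi_v|\le hD$.

Cauchy's estimate on polydiscs of radius $r_0/(2p)$ bounds $|\partial^{\vn}f|/\vn!$ by $B(2p/r_0)^D$ on $\sum_v|\xi_v|\le r_0/2$. By Schwarz's lemma, the replacement changes (\ref{eq:tay}) by at most
\[
|\Gamma|\,(4mp/r_0)^D\,\frac{4BDh}{r_0}=Bh\,e^{O(\ell)}\le BT^{-\gamma-1}.
\]
The resulting weights depend only on $\mu^\circ$ and $\theta$, hence only on $\Sigma$. They satisfy $\sum_i|c_i|\le|\Gamma|(4m/h)^D\le e^{\ell^3}$. The total error is $O(BT^{-\gamma-1})$, which is at most $T^{-\gamma}(\|d\|+\|y\|)$.\qed

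\subsection{Proof of Theorem~\ref{th:reg}}

We use the following bound \cite{Vovk01,AW01}; see also \cite[Theorem~11.8]{CBL06}. If $V_0=aI$ with $a>0$ and $|y_j|\le1$, then Steps 2--4 of Algorithm~1 guarantee, for arbitrary vectors $\varphi_j$ and every $c\in\R^N$,
\[
\sum_j(y_j-\hat y_j)^2\le\sum_j(y_j-c\tr\varphi_j)^2+a|c|^2+\log\det(V_T/a).
\]
Fix $\Sigma$ and take $c$ from Theorem~\ref{th:lib}, so that $a|c|^2\le1$. Under Assumption~\ref{as:b}, the prediction of every network is bounded by $B=O(T^{(\gamma-1)/2})$. Consequently,
\[
\log\det(V_T/a)\le N\log(1+TB^2/a)=O(N\ell^3).
\]
Moreover, $|F_j(\Sigma)-c\tr\varphi_j|\le2T^{-(\gamma+1)/2}$. The squared losses of these two predictors thus differ by $O(1/T)$ per sample. Therefore $\mathrm{Reg}_T=O(N\ell^3)$, which is at most $e^{18(\gamma+1)\chi}$.\qed

\subsection{Proof of Theorem~\ref{th:low}}

The idea is to pass a heat pulse through $K$ modes of widely separated rates, opening the valve once between consecutive modes. Each stage can distinguish $b$ rates, and the stages multiply. Put
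\begin{gather*}
K\df\Big\lfloor\frac{\eta\ell}{28\log\ell}\Big\rfloor,\qquad b\df\lfloor\sqrt{\log\ell}\rfloor,\qquad\Omega\df\{1,\dots,b\}^K,\\
P\df\lceil\ell^2\rceil,\qquad\tau_l\df P^l,\qquad\sigma\df\ell^{-8}.
\end{gather*}
Then $\ell^{28K}\le T^\eta$ and $|\Omega|=b^K=e^{(\eta/56+o(1))\chi}>e^{\eta\chi/60}$.

\medskip\noindent\emph{(a) Networks.} For $\alpha\in\Omega$, let $\lambda_l\df\sum_{l'=l}^K\alpha_{l'}/\tau_{l'}$ and $\lambda_{K+1}\df0$. Then
\begin{equation}\label{eq:rates}
1/\tau_l\le\lambda_l\le2b/\tau_l\le1,\qquad\lambda_l-\lambda_{l+1}=\alpha_l/\tau_l .
\end{equation}
We use the networks $\sum_l\theta_l[\lambda_l]$ with $\theta=i\sigma\mathbf 1_{S'}$, where $1\le i\le K$ and $S'\subset\{1,\dots,K\}$. They are realized by $A=\mathrm{diag}(\lambda_l)$ and $E_l=\sqrt{\theta_l\lambda_l}$, so $|E|\le1$. Their total mass is at most $K^2\sigma\le1/3$. Hence the series
\begin{equation}\label{eq:ser}
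z=\sum_{n\ge1}(-1)^{n-1}Z(uZ)^{n-1}d
\end{equation}
converges uniformly. Its $n$th term is bounded by $(\sum_l\theta_l)^n$, and $|z|\le1/2$.

\emph{Inputs.} An \emph{experiment} $(\beta,S)$, with $\beta\in\Omega$ and $S\subset\{1,\dots,K-1\}$, occupies a slot of length $\tau_{K+1}$. Measure time $s$ backward from the end of the slot, and let $W_l\df[\beta_l\tau_l,(\beta_l+1)\tau_l)$. Set $d=1$ on $W_K$ and $u=1$ on $\bigcup_{l\in S}W_l$, with both zero elsewhere. The \emph{reading} is the last noiseless sample of the slot.

A round that contains every experiment once has length at most $\ell^{3K}$. The inputs consist of $n_0\df\lfloor T\ell^{-3K}\rfloor$ rounds, followed by zeros.

The state never exceeds $T$ in norm, and its free response decays at rate at least $1/\tau_K$ for every $u\ge0$. Thus each reading is within $Te^{1-P}$ of the reading $Y(\alpha,\theta;\beta,S)$ that would be obtained by starting the slot at rest.

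\emph{Isolating one Volterra term.} For $0<t\le K\sigma$, define
\[
U(t)\df\sum_{S,S'}(-1)^{K+|S|+|S'|}\,Y(\alpha,t\mathbf 1_{S'};\beta,S).
\]
The $n$th term of (\ref{eq:ser}) is homogeneous of degree $n$ in $\theta$, and of degree $n-1$ in the valve openings on $W_1,\dots,W_{K-1}$. The alternating sums annihilate every monomial that omits one of these variables. Hence $U(t)=\sum_{n\ge K}U_nt^n$ with $|U_n|\le4^KK^n$. By causality the windows are visited in chronological order, so
\begin{equation}\label{eq:UK}
U_K=\sum_{\pi}\int_{[0,1]\times W_1\times\dots\times W_K}\ \prod_{l=1}^K\lambda_{\pi(l)}e^{-\lambda_{\pi(l)}(s_l-s_{l-1})}\,ds_0\cdots ds_K ,
\end{equation}
where $\pi$ runs over the permutations of $\{1,\dots,K\}$.

Let $\varpi_i\df(-1)^{i-1}\binom Ki\,i^{-K}$ for $1\le i\le K$. Then $\sum_i|\varpi_i|\le2^K$. The sum $\sum_i\varpi_ii^n$ equals $1$ for $n=K$ and vanishes for $K<n<2K$. Therefore
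\begin{equation}\label{eq:rich}
\Big|\sigma^{-K}\sum_i\varpi_iU(i\sigma)-U_K\Big|\le\sigma^{-K}8^K\sum_{n\ge2K}(\sigma K^2)^n\le2(8\ell^{-4})^K .
\end{equation}

If $\pi$ is not the identity, then $\pi(l)<l$ for some $l$. For that $l$, we have $\lambda_{\pi(l)}\ge1/\tau_{l-1}$ and $s_l-s_{l-1}\ge\tau_l/2$. These permutations contribute at most $K!\,(2b)^Ke^{-P/2}$ to (\ref{eq:UK}). By (\ref{eq:rates}), the identity contributes exactly
\[
X_{\alpha\beta}\df r_\alpha\prod_{l=1}^Ke^{-\alpha_l\beta_l},\qquad r_\alpha\df\int_0^1e^{\lambda_1s}ds\ \prod_{l=1}^K\frac{\lambda_l\tau_l}{\alpha_l}(1-e^{-\alpha_l})\ge2^{-K}.
\]
So $X$ is a diagonal matrix times the $K$th tensor power of the Vandermonde matrix $(e^{-ii'})_{1\le i,i'\le b}$. Its nodes $e^{-i}$ lie in $[e^{-b},1]$ and are at least $e^{-b}$ apart. Lagrange's formula bounds the norm of its inverse by $\sqrt b\,2^{b-1}e^{b^2}\le e^{2b^2}\le\ell^2$. The least singular value of $X$ is therefore at least $(2\ell^2)^{-K}$.

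\emph{Conclusion.} Define $\Pi:\R^T\to\R^\Omega$ as follows. The entry $(\Pi f)_\beta$ is the average over the rounds of $\sum_S(-1)^{|S|}f_{j(\beta,S)}$, where $j(\beta,S)$ is the reading time of $(\beta,S)$ in that round. The rows of $\Pi$ have disjoint supports, so $\|\Pi\|\le\sqrt{2^K/n_0}$. Let $f^{\alpha,i,S'}$ denote the outputs of our networks, and put
\[
v_\alpha\df\sigma^{-K}\sum_{i,S'}(-1)^{K+|S'|}\varpi_i\,f^{\alpha,i,S'} .
\]
Let $\tilde X$ be the matrix with rows $\Pi v_\alpha$. Each entry combines readings with total absolute weight at most $(8/\sigma)^K\le T$. Collecting the errors,
\[
|\tilde X_{\alpha\beta}-X_{\alpha\beta}|\le T^2e^{1-P}+2(8\ell^{-4})^K+K!\,(2b)^Ke^{-P/2}\le3(8\ell^{-4})^K .
\]
Thus $\|\tilde X-X\|\le3(8b\ell^{-4})^K\le\frac12(2\ell^2)^{-K}$. The least singular value of $\tilde X$ is at least $\ell^{-3K}$.

Suppose that $\dim\mathcal V<|\Omega|$, and let $\epsilon$ be the largest distance of any $f^{\alpha,i,S'}$ from $\mathcal V$. Then each $v_\alpha$ is within $(4/\sigma)^K\epsilon$ of $\mathcal V$. For a unit vector $\xi$ orthogonal to $\Pi\mathcal V$,
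\[
\ell^{-3K}\le|\tilde X\xi|\le b^{K/2}\sqrt{2^K/n_0}\;(4/\sigma)^K\epsilon\le\ell^{9K}\epsilon/\sqrt{n_0}.
\]
It follows that $\epsilon^2\ge n_0\ell^{-24K}\ge T\ell^{-28K}\ge T^{1-\eta}$.

\medskip\noindent\emph{(b)} The trace of $L$ is zero. Comparing with the true network therefore gives
\[
\mathbb E\,\mathrm{Reg}_T\ge\|(I-L)f^\Sigma\|^2+\tfrac14\|L\|_F^2 ,
\]
where $\|\cdot\|_F$ is the Frobenius norm. If $\|L\|_F^2>e^{\chi/120}/4$, we are done. Otherwise, the singular value decomposition gives $L=L_1+L_2$ with $\mathrm{rank}\,L_1\le e^{\chi/120}$ and $\|L_2\|\le1/2$. Let $\mathcal V$ be the range of $(I-L_2)^{-1}L_1$. From
\[
f=(I-L_2)^{-1}L_1f+(I-L_2)^{-1}(I-L)f
\]
we get $\mathrm{dist}(f,\mathcal V)\le2\|(I-L)f\|$. By (a), some $\Sigma$ has $\|(I-L)f^\Sigma\|^2\ge T^{1/2}/4$, which exceeds the claimed bound.

\medskip\noindent\emph{(c)} Take $\eta=1/2$ and $u=0$. Use the networks $\sum_l\theta_l[1/\tau_l]$ with $\theta_l\in T^{-1/8}\{0,1,\dots,\lfloor T^{1/9}\rfloor\}$. There are at least $T^{K/9}\ge T^{\ell/(600\log\ell)}$ of them, and each has mass at most $1/3$. Cycle through $K$ slots of length $\tau_{K+1}\le T^{3/56}$. In the $l$th slot, set $d=1$ on the backward window $[\tau_l,2\tau_l)$.

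Up to $Te^{1-P}$, the $l$th reading is a linear form in $\theta$. The coefficient of $\theta_l$ is at least $e^{-1}-e^{-2}>1/5$, and every other coefficient lies in $[0,1/P]$. Given two distinct networks, choose the $l$ at which their weights differ most. Their $l$th readings differ by at least $T^{-1/8}/6$, and this happens at least $T^{53/56}/(2K)$ times. Their outputs are therefore at squared distance more than $4T^{1/2}$. No vector is within $T^{1/4}$ of two of these outputs, and (c) follows.\qed

\section{Conclusions and Future Work}\label{sec:C}

One explicit library of $T^{o(1)}$ small models reproduces the Kalman predictors of all symmetric networks with a fixed number of ports, whatever their order, time constants and valve schedule. Blending its members gives regret $T^{o(1)}$ with $T^{o(1)}$ operations per sample. The size $e^{\Theta(\chi)}$ is optimal up to the constant in the exponent, and so is the regret among linear forecasters.

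The results are asymptotic, and the constants are not meant for implementation. Two problems remain open. The first is whether a nonlinear supervisor can reach polylogarithmic regret in polynomial time. The second is to find the sharp dependence on $m$ when the number of ports grows with the horizon.

\end{document}
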